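# A short convergence proof for an interior point method in function space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiser's convergence theorem for a primal-dual interior point method in function space is given a short, self-contained proof. The theorem concerns control constrained ODE problems with a bounded control set and dynamics of linear growth. It assumes uniform inf-sup, Legendre-Clebsch and second order conditions along the central path. The path is shown to converge at the rate $\sqrt\mu$, and a short-step method with exact Newton corrector, started on the path, to converge linearly.

**Keywords:** optimal control, control constraints, central path, pathfollowing in function space

**MSC (2020):** 49M15, 90C48, 90C51

## 1 Introduction

Convergence results for interior point methods in infinite dimensional optimal control are mainly of two kinds.

- Limits of barrier solutions: Stationary points of the barrier problems are shown to accumulate at stationary points of the original problem. This is possible in great generality [1, 8], but does not bound the number of Newton steps needed to follow the path.
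- Pathfollowing: A Newton-based scheme is shown to converge at a rate that involves no discretization. For nonlinear ODE problems with terminal conditions and nonlinear control constraints, linear convergence is due to Weiser [12]. Related results for classes of PDE constrained problems, some with superlinear rates, are given in [9, 10, 11, 13].

The present paper reproves the main result of [12], Theorem 4.3, together with the underlying Theorem 3.9 on the central path. Both exclude state constraints. The difficulty is to bound the inverse of the linearized optimality system in $L_\infty$, uniformly in the homotopy parameter $\mu$. In [12] the nearly inactive multipliers, the state and the adjoint state are eliminated in turn. A theorem of Braess and Blömer [2] on penalized saddle point problems is then applied twice, in $L_2$ and pointwise, and the eliminations are traced back.

Here the system is treated as a whole, and no saddle point theorem is needed. One inequality (Lemma 3.1) bounds the central path, reduces the linearized system to homogeneous constraints, and bounds its multipliers. The remaining problem is solved by the Lax-Milgram lemma, whose estimate is unaffected by the blow-up of the barrier term. The $L_\infty$ bound then follows from the $L_2$ bound alone, because the derivative is a multiplication operator plus a smoothing operator. The other tools are Gronwall's lemma, Lebesgue's differentiation theorem and the implicit function theorem.

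Several ingredients are borrowed. Lemma 3.1 extends the computation behind the a priori bound in [12, Theorem 3.6]. Inf-sup conditions that involve a penalty block are familiar from perturbed saddle point problems, see [6]. Lifting the constraints and solving on their kernel is the usual route to Brezzi's theorem [3]. Lemma 3.2 combines the Finsler-Debreu argument with the completion of squares from linear-quadratic control. Testing on short intervals is the classical way of deriving Legendre's condition; see [4] for the relation between integral coercivity and stability in control. The continuation argument and the final induction follow [12].

Section 2 states the assumptions, Section 3 treats the central path, and Section 4 the pathfollowing method.

**Notation.** All functions are defined on $[0,1]$. We identify $y\in W_p^1$ with the pair $(\dot y,y(0))$. Every space below then has the form $L_p^n\times\mathbb R^m$, with *function components* and *vector components*. Regarding vectors as constant functions, we write $\|\cdot\|_p$ for the $L_p$ norm, so that $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$. Gradients and adjoints refer to the inner product $\langle\cdot,\cdot\rangle$ belonging to $p=2$. Products and quotients of vectors are taken componentwise.

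## 2 Problem Setting

For $x=(u,y)\in X_\infty$, where $X_p=L_p^{n_u}\times(W_p^1)^{n_y}$, consider

$$
\min J(x)=\int_0^1\tilde f(u,y)\,dt\quad\text{subject to}\quad c(x)=0,\quad r(x)=0,\quad g(x)\ge0, \tag{1}
$$

with

$$
c(x)=\big(\tilde c(u,y)-\dot y,\ y(0)-y_0\big),\qquad r(x)=\tilde r(y(1)),\qquad g(x)=\tilde g(u).
$$

The functions $\tilde f,\tilde c,\tilde r,\tilde g$ have locally Lipschitz second derivatives. Put $e=(c,r)$, with multiplier $\lambda=(\lambda_c,\lambda_r)$, and

$$
v=(x,\lambda,\eta)\in V_p=X_p\times(L_p^{n_y}\times\mathbb R^{n_y})\times\mathbb R^{n_r}\times L_p^{n_\eta}.
$$

The Lagrangian $L(v)=J(x)-\langle\lambda,e(x)\rangle-\langle\eta,g(x)\rangle$ and the smoothed Fischer-Burmeister function [5, 7] define the homotopy

$$
F(v;\mu)=\begin{bmatrix}\partial_xL(v)\\-e(x)\\\psi(g(x),\eta;\mu)\end{bmatrix},\qquad
\psi(a,b;\mu)=a+b-\sqrt{a^2+b^2+2\mu}. \tag{2}
$$

For $\mu\ge0$, the equation $\psi(a,b;\mu)=0$ means $a,b\ge0$ and $ab=\mu$. In particular, zeros of $F(\cdot\,;0)$ are Kuhn-Tucker points of (1). Up to equivalent norms, $V_\infty$ is both the domain $V$ and the image space $Z$ used in [12].

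**Lemma 2.1.** *The map $F:V_\infty\times[0,\infty[\,\to V_\infty$ is continuous, and continuously differentiable for $\mu>0$. For $v,\bar v$ in a bounded set and $\mu>0$,*

$$
\begin{aligned}
\|\partial_\mu F(v;\mu)\|_\infty&\le\mathrm{const}\,\mu^{-1/2},\\
\|\partial_vF(v;\mu)-\partial_vF(\bar v;\mu)\|_{V_\infty\to V_\infty}&\le\mathrm{const}\,(1+\mu^{-1/2})\|v-\bar v\|_\infty .
\end{aligned} \tag{3}
$$

*Moreover,*

$$
\partial_vF(v;\mu)=N+Q,\qquad \|Qw\|_\infty\le\theta\|w\|_1, \tag{4}
$$

*where $N$ multiplies the function components by a matrix function with $|N(t)|\le\mathrm{const}$ and sets the vector components to zero. All constants, including $\theta>0$, depend only on the problem and the bounded set.*

*Proof.* Write $\lambda_c=(\lambda_d,\lambda_0)$ and $h=\tilde f-\lambda_d^T\tilde c-\eta^T\tilde g$. The components of $\partial_xL$ belonging to $u$, $\dot y$ and $y(0)$ are

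$$
h_u,\qquad \lambda_d+\int_t^1h_y\,ds-\tilde r'(y(1))^T\lambda_r,\qquad -\lambda_0+\int_0^1h_y\,ds-\tilde r'(y(1))^T\lambda_r .
$$

Thus, for $\mu>0$, $F$ is composed of bounded linear maps and pointwise applications of functions with locally Lipschitz derivative. By Taylor's formula at each $t$, the latter are differentiable in $L_\infty$, with the same bounds and Lipschitz constants for their derivatives.

Only $\psi$ involves $\mu$. Its partial derivatives in $a$ and $b$ lie in $[0,2]$, while $\partial_\mu\psi$ and its Hessian in $(a,b)$ are bounded by $(2\mu)^{-1/2}$. This gives (3). Continuity at $\mu=0$ follows from $|\psi(a,b;\mu)-\psi(a,b;0)|\le\sqrt{2\mu}$.

In the function components of $\partial_vF\,w$, collect in $Nw$ the terms that contain $\delta u$, $\delta\dot y$, $\delta\lambda_d$ or $\delta\eta$ at the current time $t$. Every other term of $\partial_vF\,w$ contains $w$ only under an integral, through a vector component, or through a value $\delta y(t)=\delta y(0)+\int_0^t\delta\dot y\,ds$. Such terms are bounded by $\mathrm{const}\,\|w\|_1$. □

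Fix $v_0\in V_\infty$ and $\mu_0>0$ with $F(v_0;\mu_0)=0$. Let $\mathcal C$ be the connected component of $(v_0,\mu_0)$ in

$$
\{(v,\mu)\in V_\infty\times\,]0,\mu_0]:F(v;\mu)=0\}.
$$

At a point of $\mathcal C$ we abbreviate

$$
H=\partial_x^2L(v),\quad E=e'(x),\quad G=g'(x),\quad S=c_y^{-1}c_u,\quad \kappa=\frac{g}{g+\eta},\quad W=\frac\eta g .
$$

Subscripts on $c$ and $r$ denote partial derivatives, and $c_y^{-1}$ solves a linear initial value problem. The operator $G$ acts on the control component only. Since $g\eta=\mu$, the square root in (2) equals $g+\eta$. Hence $A=\partial_vF(v;\mu)$ takes the form

$$
A\begin{bmatrix}\xi\\l\\\zeta\end{bmatrix}=\begin{bmatrix}H\xi-E^*l-G^*\zeta\\-E\xi\\(1-\kappa)G\xi+\kappa\zeta\end{bmatrix}. \tag{5}
$$

For a fixed $\rho>0$, let $\chi^A$ be the componentwise indicator of the nearly active set $\{g\le\rho\eta\}$, and let $\chi^I=1-\chi^A$. Then

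$$
\chi^I\le(1+\rho^{-1})\kappa,\qquad \chi^IW\le\rho^{-1},\qquad \chi^AW\ge\rho^{-1}\chi^A. \tag{6}
$$

Finally, define the augmented Hessians

$$
M=H+G^*WG,\qquad M^I=H+G^*\chi^IWG .
$$

Their control blocks are multiplications by matrices $M_{uu}(t)$ and $M^I_{uu}(t)$. Because $W=\eta^2/\mu$, the operator $M$ is bounded on $X_2$, though in general not uniformly in $\mu$.

**Assumption 2.2.** There are $\alpha,\beta>0$ such that the following hold at all points of $\mathcal C$.

1. The set $\{u\in\mathbb R^{n_u}:\tilde g(u)\ge0\}$ is bounded, and $|\tilde c(u,y)|\le\mathrm{const}\,(1+|y|)$ for all $u$ in this set and all $y$.
2. For $(p,q)=(\infty,1)$ and $(2,2)$, and all $\nu\in\mathbb R^{n_r}$, $\zeta\in L_p^{n_\eta}$,
$$
\sup_{0\ne\delta u\in L_q^{n_u}}\frac{\nu^Tr_yS\,\delta u+\langle\chi^A\zeta,G\delta u\rangle}{\|\delta u\|_q}\ge\beta\big(|\nu|+\|\chi^A\zeta\|_p\big).
$$
3. For almost all $t$, the matrix $M^I_{uu}(t)$ is positive semidefinite, and $d^TM^I_{uu}(t)d\ge\alpha|d|^2$ for $d\in\ker\chi^A(t)\tilde g'(u(t))$.
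4. At least one of the following is true:
   - (a) $M$ is positive semidefinite on $X_2$.
   - (b) $M^I$ is positive semidefinite on $\ker c'(x)\subset X_2$, and $\langle\xi,M^I\xi\rangle\ge\alpha\|\xi\|_2^2$ on $\ker c'(x)\cap\ker\chi^AG$.

These conditions follow from the hypotheses of [12, Theorem 4.3], which are listed in Theorems 3.6 and 3.8 there. Conditions 1–3 are unchanged. The third hypothesis of Theorem 3.8 requires $M$ to be coercive on $\ker c'(x)\cap\ker\chi^AG$ and nonnegative in all other directions, and so contains 4(a). The proof in [12] uses it in the form 4(b). We cover both versions, and need them only on $\mathcal C$ rather than at all zeros with $\mu>0$.

## 3 The central path

Assumption 2.2 is in force from now on. All constants are independent of the point $(v,\mu)\in\mathcal C$.

### 3.1 Uniform invertibility

We start from an inequality for the multipliers in which the nearly active set no longer appears.

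**Lemma 3.1.** *For $p\in\{2,\infty\}$ and all $l,\zeta$ of finite $p$-norm,*

$$
\|l\|_p+\|\zeta\|_p\le\mathrm{const}\,\big(\|E^*l+G^*\zeta\|_p+\|\kappa\zeta\|_p\big). \tag{7}
$$

*Furthermore, $\mathcal C$ is bounded.*

*Proof.* Condition 1 and Gronwall's lemma bound $\|x\|_\infty$. Hence $J'(x)$, $E$, $G$ and, again by Gronwall's lemma, $c_y^{-1}$ are uniformly bounded for every exponent.

Let $l=(l_c,l_r)$ and $d=E^*l+G^*\zeta$. Testing $d$ with $\xi=(\delta u,-S\delta u)\in\ker c'(x)$ gives

$$
\begin{aligned}
-l_r^Tr_yS\,\delta u+\langle\chi^A\zeta,G\delta u\rangle&=\langle d,\xi\rangle-\langle\chi^I\zeta,G\delta u\rangle\\
&\le\mathrm{const}\,\big(\|d\|_p+\|\chi^I\zeta\|_p\big)\|\delta u\|_q .
\end{aligned}
$$

By (6), $\|\chi^I\zeta\|_p\le\mathrm{const}\,\|\kappa\zeta\|_p$. Condition 2 therefore bounds $l_r$ and $\zeta$ by the right hand side of (7). The state component $d^y$ of $d$ gives $l_c=c_y^{-*}(d^y-r_y^*l_r)$, which completes (7).

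The multipliers of $v$ itself satisfy $E^*\lambda+G^*\eta=J'(x)$ and $0\le\kappa\eta\le g$. They are thus bounded by (7) with $p=\infty$. □

In view of (4) and (6), the operators $A$, $H$ and $M^I$ are now uniformly bounded for $p=2$. Next we extract from conditions 3 and 4 the only consequence we need.

**Lemma 3.2.** *All $\xi\in\ker c'(x)\subset X_2$ satisfy $\|\xi\|_2^2\le\mathrm{const}\,\langle\xi,M\xi\rangle$.*

We will repeatedly use an elementary fact about a bounded operator $B$ between Hilbert spaces. If $\|z\|\le C\|B^*z\|$ for all $z$, then $B^*(BB^*)^{-1}$ is a right inverse of $B$ with norm at most $C$, and $\operatorname{ran}B^*=(\ker B)^\perp$.

*Proof.* Let $U=\{(\delta u,0):\delta u\in L_2^{n_u}\}$ in case 4(a), and $U=\{(\delta u,-S\delta u):\delta u\in L_2^{n_u}\}$ in case 4(b). By condition 3 or 4(b), respectively, $M^I$ is semidefinite on $U$ and $\alpha$-coercive on $U\cap\ker\chi^AG$.

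Condition 2 with $\nu=0$ provides a uniformly bounded right inverse of $\chi^AG:L_2^{n_u}\to\chi^AL_2^{n_\eta}$. So each $\xi\in U$ splits within $U$ as $\xi_0+\xi_1$, with $\chi^AG\xi_0=0$ and $\|\xi_1\|_2\le\mathrm{const}\,\|\chi^AG\xi\|_2$. Semidefiniteness gives

$$
\alpha\|\xi_0\|_2^2\le\langle\xi_0,M^I\xi_0\rangle\le2\langle\xi,M^I\xi\rangle+2\langle\xi_1,M^I\xi_1\rangle .
$$

With (6) we obtain

$$
\|\xi\|_2^2\le\mathrm{const}\,\big(\langle\xi,M^I\xi\rangle+\rho^{-1}\|\chi^AG\xi\|_2^2\big)\le\mathrm{const}\,\langle\xi,M\xi\rangle\qquad\text{for }\xi\in U. \tag{8}
$$

In case 4(b) this is the claim.

In case 4(a), (8) says that $M_{uu}(t)$ is uniformly positive definite, so $K(t)=M_{uu}(t)^{-1}h_{uy}(t)$ is uniformly bounded. Given $\xi=(\delta u,\delta y)\in\ker c'(x)$, put $d(t)=\delta u(t)+K(t)\delta y(t)$. The splitting $\xi=(d,0)+(-K\delta y,\delta y)$ is $M$-orthogonal. Hence 4(a) and (8) yield $\|d\|_2^2\le\mathrm{const}\,\langle\xi,M\xi\rangle$. Finally,

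$$
\delta\dot y=(\tilde c_y-\tilde c_uK)\delta y+\tilde c_ud,\qquad\delta y(0)=0,
$$

so that $\|\xi\|_2\le\mathrm{const}\,\|d\|_2$ by Gronwall's lemma. □

The two lemmas suffice to solve the linearized system in $V_2$.

**Lemma 3.3.** *The operator $A$ is invertible on $V_2$, and $\|A^{-1}\|_{V_2\to V_2}\le\gamma_2$ for a constant $\gamma_2$.*

*Proof.* Consider $A(\xi,l,\zeta)=z=(z_1,z_2,z_3)$. Inequality (7) states that the adjoint of

$$
B(\xi,\omega)=(E\xi,\ G\xi+\kappa\omega)
$$

is uniformly bounded below. So $B(\xi_0,\omega_0)=(-z_2,z_3)$ has a solution of norm at most $\mathrm{const}\,\|z\|_2$. By (5), the vector $(\xi_0,0,\omega_0+G\xi_0)$ satisfies the last two equations of the system. Subtracting it, we may assume $z_2=0$ and $z_3=0$.

Since $(1-\kappa)/\kappa=W$, the system is now equivalent to

$$
\xi\in\ker E,\qquad M\xi-z_1=E^*l,\qquad\zeta=-WG\xi .
$$

By (7) with $\zeta=0$, the operator $E^*$ is injective with range $(\ker E)^\perp$. By Lemma 3.2 and the Lax-Milgram lemma, there is exactly one $\xi\in\ker E$ with $M\xi-z_1\perp\ker E$. The system is therefore uniquely solvable, and

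$$
\|\xi\|_2^2\le\mathrm{const}\,\langle\xi,M\xi\rangle=\mathrm{const}\,\langle\xi,z_1\rangle
$$

gives $\|\xi\|_2\le\mathrm{const}\,\|z_1\|_2$. The same bound for $l$ and $\zeta$ follows from (7), because $E^*l+G^*\zeta=H\xi-z_1$ and $\kappa\zeta=-(1-\kappa)G\xi$. □

The passage to $V_\infty$ uses only Lemma 3.3 and the splitting (4).

**Theorem 3.4.** *Under Assumption 2.2, $\partial_vF(v;\mu)$ is invertible on $V_\infty$ at every point of $\mathcal C$, and the norms of the inverses have a common bound $\gamma$.*

*Proof.* Let $\tau\subset[0,1]$ be an interval of length $|\tau|\le(2\gamma_2\theta)^{-2}$. Let $w$ have zero vector components, and function components equal to a constant vector $d$ on $\tau$ and to zero elsewhere. Then $\|Qw\|_2\le\theta\|w\|_1=\theta|\tau|^{1/2}\|w\|_2$, and thus

$$
\|w\|_2\le\gamma_2\|Aw\|_2\le\gamma_2\|Nw\|_2+\tfrac12\|w\|_2 .
$$

This means $|d|^2\le4\gamma_2^2\,|\tau|^{-1}\int_\tau|N(s)d|^2ds$. Shrinking $\tau$ to a Lebesgue point of $N^TN$, we find

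$$
|d|\le2\gamma_2|N(t)d|\qquad\text{for almost all }t\text{ and all }d .
$$

Now let $z\in V_\infty$ and $w=A^{-1}z\in V_2$, so that $Nw=z-Qw$. The last inequality bounds the function components of $w$, and $\|w\|_2$ bounds its vector components. Therefore

$$
\|w\|_\infty\le2\gamma_2\|z-Qw\|_\infty+\|w\|_2\le(3\gamma_2+2\gamma_2^2\theta)\|z\|_\infty .\qquad\square
$$

### 3.2 Existence and convergence

The uniform bound gives the path finite length, which yields existence and convergence together.

**Theorem 3.5.** *Under Assumption 2.2 there is a unique continuous path $v:[0,\mu_0]\to V_\infty$ with $v(\mu_0)=v_0$ and $F(v(\mu);\mu)=0$. It is continuously differentiable for $\mu>0$, and $v(0)$ is a Kuhn-Tucker point. For some constant $\Lambda$,*

$$
\|v(\mu)-v(\bar\mu)\|_\infty\le\Lambda\,|\sqrt\mu-\sqrt{\bar\mu}|\qquad\text{for all }\mu,\bar\mu\in[0,\mu_0]. \tag{9}
$$

*Proof.* By Theorem 3.4 and the implicit function theorem, the zeros of $F$ near any point of $\mathcal C$ form a single $C^1$ curve parameterized by $\mu$. Let $]\mu_*,\mu_0]$, with $\mu_*\ge0$, be the maximal interval to which the curve through $(v_0,\mu_0)$ extends. Its graph lies in $\mathcal C$, so (3) gives

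$$
\|v'(\mu)\|_\infty\le\gamma\|\partial_\mu F\|_\infty\le\mathrm{const}\,\mu^{-1/2}.
$$

Integration yields (9) on this interval. Hence the limit $v(\mu_*)$ exists, and $F(v(\mu_*);\mu_*)=0$ by continuity. If $\mu_*$ were positive, this zero would belong to $\mathcal C$ and the curve would extend further. Thus $\mu_*=0$. □

The following two remarks explain the form of Assumption 2.2 and are not used later.

*Remark 3.6.* An upper limit for $\mu$ is needed. If the conditions held at all zeros with $\mu>0$, the same proof would continue the path to $\mu=\infty$ within a bounded set. For $n_\eta\ge1$ this contradicts $g\eta=\mu$.

*Remark 3.7.* In 4(b), $M^I$ cannot be replaced by $M$. Take $\dot y=u$, $y(0)=0$, $\tilde g=(u,1-u)$ and $\tilde f=\varphi(y)u$ with smooth $\varphi>0$, and no terminal condition. Put $k(s)=1/s-1/(1-s)$. For $\mu>0$, the equation $F=0$ reduces to $\varphi(y(1))=\mu k(u(t))$, that is, to $u\equiv s\in\,]0,\frac12[$ and $\mu=m(s):=\varphi(s)/k(s)$.

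Choose $\varphi$ such that $m$ is nondecreasing, $m(s)\ge s^2$, and $m=\mu_0=\frac14$ on $[\frac18,\frac14]$. For $\rho=1$ and $\mu\le\mu_0$, exactly the first constraint is nearly active. Conditions 1–3 hold, $\ker c'(x)\cap\ker\chi^AG=\{0\}$, and on $\ker c'(x)$

$$
\langle\xi,M\xi\rangle=\varphi'(s)\,\delta y(1)^2-\mu k'(s)\|\delta u\|_2^2\ge m'(s)k(s)\,\delta y(1)^2\ge0 .
$$

Yet all zeros with $0<\mu<\mu_0$ have $s<\frac18$, so no continuous path $v(\mu)$ starts from $s=\frac14$.

## 4 A short-step pathfollowing method

The method reduces $\mu$ by a fixed factor $\sigma<1$ and then takes one Newton step.

**Algorithm 4.1.** Starting from $(v_0,\mu_0)$, set for $k=0,1,\dots$

$$
\mu_{k+1}=\sigma\mu_k,\qquad v_{k+1}=v_k-\partial_vF(v_k;\mu_{k+1})^{-1}F(v_k;\mu_{k+1}).
$$

This is the iteration analyzed in the proof of [12, Theorem 4.3]. The listing in the report has the misprint $\partial_\mu F$ for $F$ on the right hand side.

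**Theorem 4.2.** *Let $F(v_0;\mu_0)=0$ with $\mu_0>0$, and let Assumption 2.2 hold. Then there is $\sigma_0\in\,]0,1[$ such that for every $\sigma\in[\sigma_0,1[$ Algorithm 4.1 is well defined, and its iterates converge linearly to the Kuhn-Tucker point $v(0)$:*

$$
\|v_k-v(0)\|_\infty\le\mathrm{const}\,\sqrt{\mu_0}\;\sigma^{k/2}.
$$

*Proof.* For $0<\mu\le\mu_0$ put $T(w)=\partial_vF(v(\mu);\mu)^{-1}\partial_vF(v(\mu)+w;\mu)$. By (3), Theorem 3.4 and the boundedness of the path, there is $\delta>0$, independent of $\mu$, such that

$$
\|T(w)-\mathrm{Id}\|_{V_\infty\to V_\infty}\le\tfrac15\qquad\text{for }\|w\|_\infty\le\delta\sqrt\mu .
$$

For such $w$ the Newton step for $F(\cdot\,;\mu)$ from $v(\mu)+w$ is defined. It leads to $v(\mu)+w^+$, where

$$
w^+=T(w)^{-1}\int_0^1\big(T(w)-T(sw)\big)w\,ds,\qquad\|w^+\|_\infty\le\tfrac54\cdot\tfrac25\,\|w\|_\infty=\tfrac12\|w\|_\infty . \tag{10}
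$$

Define $\sigma_0$ by $\sqrt{\sigma_0}=(\Lambda+\delta/2)/(\Lambda+\delta)$. We claim that $\|v_k-v(\mu_k)\|_\infty\le\frac\delta2\sqrt{\mu_k}$ for all $k$. This is trivial for $k=0$. If it holds for $k$, then (9) and $\sigma\ge\sigma_0$ give

$$
\|v_k-v(\mu_{k+1})\|_\infty\le\Big(\frac\delta2+\Lambda(1-\sqrt\sigma)\Big)\sqrt{\mu_k}\le\delta\sqrt{\mu_{k+1}},
$$

and (10) proves it for $k+1$. Using (9) once more, we conclude

$$
\|v_k-v(0)\|_\infty\le\Big(\frac\delta2+\Lambda\Big)\sqrt{\mu_k}=\Big(\frac\delta2+\Lambda\Big)\sqrt{\mu_0}\;\sigma^{k/2}.\qquad\square
$$
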